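# Parallel Optimization over Convex Classes of Well-Conditioned Objectives: A Nearly Quadratic Limit on Randomness and Linear Measurements in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds of parallel optimization can be saved by random coins and a richer oracle? We bound the saving for every convex set of $1$-strongly convex, $\kappa$-smooth objectives on an interval. Suppose a randomized algorithm locates the minimizer within $\delta$ in $R$ rounds of $q$ arbitrary exact linear measurements. Then a deterministic algorithm reaches the same accuracy in

$$O_\kappa\left(R^2\Big(1+\frac{\log R}{\log(q+1)}\Big)\right)$$

rounds of $q$ gradient queries. Only oracle calls are counted.

The exponent two is optimal. For objectives with a convex derivative, fixed $\kappa>1$, large $n=\lceil\log_2(1/\delta)\rceil$, and $n^8\le q\le 2^n$, the round complexity is $\Theta_\kappa(n/\log q)$ with gradients and $\Theta_\kappa(\sqrt{n/\log q})$ with linear measurements.

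The simulation extends to every fixed dimension for convex classes invariant under rigid motions and linear tilts. Without invariance it fails already in the plane. There, for each small $\delta$, we construct a convex class on which either randomness or linear measurements reduce the cost of a full grid search to $O_\kappa(1)$ queries.

## 1 Introduction

Oracle lower bounds tend to be proved twice. The first proof treats deterministic algorithms that see gradients, and an adversary moves the minimizer away from their queries. The second proof treats randomness and additional oracle information. It needs a distribution fixed in advance, designed so that no exact reply discloses too much.

Li's theorem on parallel optimization is an example of the second step. On an interval, $q$ gradients per round locate the minimizer within $\delta$ in about $\log(1/\delta)/\log(q+1)$ rounds. Li shows that for smooth strongly convex objectives, function values and randomness do not improve this order. The proof arranges for many objectives to agree exactly outside small intervals. As Li observes, analytic objectives do not allow this, and bounds on higher derivatives pose a separate problem. A change of class or oracle appears to call for a new construction.

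We ask what can be said without knowing the class:

> If a class of objectives is hard for deterministic gradient queries, must it be hard for randomized algorithms that can measure any linear functional of the objective exactly?

Such functionals include values, derivatives of every order, integrals, Fourier coefficients, and arbitrary linear combinations of them.

**Why convex classes?** Some hypothesis is needed. A single generic functional identifies a member of any finite class, including Li's hard family. We assume that the class is closed under convex combinations. This covers classes defined by Hölder, Sobolev, or analytic norm bounds, by signs of derivatives, by polynomial degree, or by any intersection of these conditions.

**Result.** Fix the condition number $\kappa$. On an interval, for every convex class, $R$ randomized rounds of $q$ linear measurements can be replaced by

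$$O_\kappa\left(R^2\Big(1+\frac{\log R}{\log(q+1)}\Big)\right)\tag{1.1}$$

deterministic rounds of $q$ gradients. The accuracy is unchanged, and the constant does not depend on the class. For $q\ge R$ the bound is $O_\kappa(R^2)$. For wide batches this is attained, up to a constant factor, by the class of objectives whose derivative is convex.

In any fixed dimension, (1.1) holds for convex classes invariant under rigid motions and addition of linear functions. For general convex classes in the plane, no function of $R$ bounds the deterministic gradient complexity. Thus the question has different answers in dimensions one and two.

**Mechanism.** We assign a rank to each interval. High rank means that the interval contains many subintervals of the next lower rank, at which the class allows the gradient to vary independently. A determinant argument gives a deterministic algorithm that lowers the rank at each stage.

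If the initial rank is large, we obtain a tree of independent perturbations. We apply all of them at once, with Gaussian coefficients, and condition the minimizer to lie near a leaf. Convexity keeps the objective in the class after we divide the perturbations by a polynomial in the size of the tree. A batch of measurements then advances at most two levels in expectation. The division costs a factor $(4qR)^{O(R)}$, which the deterministic algorithm repays by bracketing at each of $O(R)$ levels. This accounts for (1.1).

**Position relative to prior work.** Gal and Miranker (1977) studied deterministic parallel root search, and Gross and Johnson (1959) studied zeros of convex functions. Sikorski (1982) proved that deterministic linear measurements do not beat bisection on smooth functions with a sign change. Colbrook (2026) proved the Kung–Traub bound on the local order of deterministic iterations that evaluate derivatives. These results, like Li's, concern particular classes.

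Comparisons valid for all convex classes are known for *linear* solution operators; see Novak (1988) and Krieg, Novak, and Ullrich (2025). They compare errors with those of nonadaptive algorithms. Minimization is nonlinear, and adaptivity can save exponentially many queries, so those comparisons do not apply. We borrow two tools from that theory: maximal determinants, as in Mityagin and Henkin (1963), and Gaussian lower bounds, as in Heinrich (1992).

Our rank is analogous to the dimension of Littlestone (1988). The main theorem is analogous to Nisan's (1991) polynomial relation between deterministic and randomized query complexity for total Boolean functions. We track progress along a tree as in Li's exit-prefix argument, with approximate flatness of a posterior in place of exact agreement. We know of no earlier comparison for minimization that holds over all convex classes.

**Reading guide.** Section 2 gives the model and Section 3 states the results. Sections 4 and 5 prove the simulation on an interval. Section 6 proves sharpness and treats higher dimensions. Section 7 discusses limitations, and Appendix A contains a sequential algorithm.

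## 2 Model and elementary upper bound

### 2.1 Convex classes and oracles

Let $\Omega$ be $[0,1]$, in which case $d=1$, or $\mathbb R^d$. For $\kappa>1$, let $\mathcal S_\kappa(\Omega)$ consist of the differentiable $f$ for which $f-\frac12|x|^2$ and $\frac\kappa2|x|^2-f$ are convex. Write $x_f^*$ for the minimizer over $\Omega$. We use the standard facts that, for $f,\tilde f\in\mathcal S_\kappa(\Omega)$,

$$|x-x_f^*|\le|\nabla f(x)|,\qquad \nabla f\text{ and }\nabla f-\nabla\tilde f\text{ are }\kappa\text{-Lipschitz}.\tag{2.1}$$

**Assumption 2.1 (Convex class).** The objective lies in a known nonempty convex set $\mathcal F\subseteq\mathcal S_\kappa(\Omega)$. When $\Omega=\mathbb R^d$, the algorithm is also promised that $|x_f^*|\le1$.

**Assumption 2.2 (Exact batches).** Each round contains at most $q$ queries, chosen from earlier replies and, for a randomized algorithm, a private seed. A *gradient query* returns $\nabla f(x)$. A *linear measurement* returns $L(f)$ for any chosen linear map $L:\operatorname{span}\mathcal F\to\mathbb R$. Computation is free.

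**Assumption 2.3 (Guarantee).** The algorithm stops within a fixed number of rounds and outputs a point within $\delta$ of $x_f^*$. A randomized algorithm must do so with probability at least $2/3$ on each admissible objective.

**Assumption 2.4 (Measurability).** The rules of a randomized or linear-measurement algorithm are defined on all reply sequences. After its functionals are restricted to any finite-dimensional subspace, these rules are jointly measurable in the seed and replies.

Denote the four minimal round counts by

$$R^{\rm grad}_{\rm det},\qquad R^{\rm grad}_{\rm rand},\qquad R^{\rm lin}_{\rm det},\qquad R^{\rm lin}_{\rm rand}.$$

They depend on $(\mathcal F,q,\delta)$. Logarithms have base two.

### 2.2 The cost of shrinking a bracket

**Proposition 2.5 (Bracketing).** *Let $Z\ge1$. On $[0,1]$, an interval containing the minimizer can be replaced by a subinterval at least $Z$ times shorter in $\lceil\log Z/\log(q+1)\rceil$ gradient rounds. On $\mathbb R^d$, the radius of a ball containing the minimizer can be divided by $Z$ in $O_{d,\kappa}(1+\log Z/\log(q+1))$ gradient rounds.*

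*Proof.* On an interval, use the signs at $q$ equally spaced interior points.

On $\mathbb R^d$, a gradient step of size $1/\kappa$ from the center multiplies the radius by $1-1/\kappa$. For $q\ge3^d$ we may instead query a net of relative radius $3q^{-1/d}$ and keep the point with the smallest gradient. By (2.1), this multiplies the radius by at most $3\kappa q^{-1/d}$. The better factor is at most $(q+1)^{-c}$ for some $c=c(d,\kappa)>0$. $\square$

## 3 Main results and proof architecture

**Theorem 3.1 (Simulation on an interval).** *There is an absolute constant $C$ with the following property. Let $\mathcal F\subseteq\mathcal S_\kappa([0,1])$ be convex, let $\delta>0$, and let $q,R\ge1$ be integers. If $R^{\rm lin}_{\rm rand}\le R$, then*

$$R^{\rm grad}_{\rm det}\le CR\left(R+\frac{R\log R+\log\kappa}{\log(q+1)}\right).\tag{3.1}$$

**Theorem 3.2 (The exponent two is optimal).** *Fix $\kappa>1$ and let $\mathcal F=\{f\in\mathcal S_\kappa([0,1]):f'\text{ is convex}\}$. Let $n=\lceil\log(1/\delta)\rceil$ be sufficiently large.*

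*(i) For $n^8\le q\le2^n$,*

$$R^{\rm grad}_{\rm det},\,R^{\rm grad}_{\rm rand}=\Theta_\kappa\Big(\frac n{\log q}\Big),\qquad R^{\rm lin}_{\rm det},\,R^{\rm lin}_{\rm rand}=\Theta_\kappa\Big(\sqrt{\frac n{\log q}}\Big).$$

*(ii) For $q=1$, both gradient complexities are $\Omega_\kappa(n/\log n)$, while $R^{\rm lin}_{\rm rand}=O_\kappa(\sqrt{n\log n})$.*

**Theorem 3.3 (Invariant classes in fixed dimension).** *Let $\mathcal F\subseteq\mathcal S_\kappa(\mathbb R^d)$ be convex and closed under composition with Euclidean isometries and addition of linear functions. If $R^{\rm lin}_{\rm rand}\le R$ for an integer $R\ge1$, then*

$$R^{\rm grad}_{\rm det}\le C_{d,\kappa}\,R^2\Big(1+\frac{\log R}{\log(q+1)}\Big).$$

**Theorem 3.4 (No general simulation in the plane).** *For every $\kappa>1$ and all sufficiently small $\delta$, there is a class $\mathcal F\subseteq\mathcal S_\kappa(\mathbb R^2)$ with the following properties. It is the convex hull of finitely many $C^\infty$ functions, all its minimizers lie in the unit disk, and for every $q\ge1$,*

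$$R^{\rm grad}_{\rm det}=\Theta_\kappa\Big(\max\Big\{1,\frac{\log(1/\delta)}{\log(q+1)}\Big\}\Big),\qquad R^{\rm grad}_{\rm rand},\,R^{\rm lin}_{\rm det}=O_\kappa(1).$$

### 3.1 The certificate behind the simulation

Theorems 3.1 and 3.3 use the same certificate of hardness. Consider the complete $B$-ary tree of depth $T$, with root $\emptyset$. Write $|\sigma|$ for the depth of a node, and $e_1,\dots,e_d$ for the standard basis.

**Definition 3.5 (Independent tree).** An *independent $(B,T,K)$-tree* in $\mathcal F$ assigns to each node $\sigma$ a point $x_\sigma\in\Omega$, a radius $r_\sigma\ge\delta$, and witnesses $f^\pm_{\sigma,j}\in\mathcal F$ for $1\le j\le d$. With $h_{\sigma,j}=\nabla f^+_{\sigma,j}-\nabla f^-_{\sigma,j}$, we require:

- **(T1)** If $\tau$ descends from $\sigma$, then $|x_\tau-x_\sigma|\le r_\sigma$. The points of distinct leaves are more than $4\delta$ apart.
- **(T2)** $h_{\sigma,j}(x_\sigma)=Kr_\sigma e_j$, and $h_{\sigma,j}(x_\tau)=0$ for each sibling $\tau$ of $\sigma$.
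- **(T3)** The average $f_*$ of all witnesses satisfies $|\nabla f_*(x_\emptyset)|\le\kappa r_\emptyset$.

Condition (T2) involves finitely many points and places no restriction on supports.

Given $q,R\ge1$, and a sufficiently large absolute constant $C_0$, set

$$B=4qR,\qquad T=20R,\qquad K=C_0\kappa\,(2dB^T)^3.\tag{3.2}$$

**Proposition 3.6 (A tree is hard).** *Suppose a convex class $\mathcal F$ contains an independent tree with parameters (3.2). Then no randomized algorithm with $R$ rounds of $q$ linear measurements meets the guarantee on all $f\in\mathcal F$ with $|x_f^*-x_\emptyset|\le2r_\emptyset$.*

## 4 A gradient algorithm or an independent tree

### 4.1 A determinant dichotomy

**Lemma 4.1.** *Let $H$ be a nonempty symmetric convex set and $\mathcal L$ a nonempty family of linear functionals, uniformly bounded on $H$. For every integer $B\ge1$ and level $a>0$, at least one of the following holds.*

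*(i) There are $\lambda_1,\dots,\lambda_B\in\mathcal L$ and $h_1,\dots,h_B\in H$ with $\lambda_j(h_i)=a\mathbf 1\{i=j\}$.*

*(ii) There are fewer than $B$ members of $\mathcal L$ such that every $h\in H$ annihilated by them satisfies $|\lambda(h)|\le2Ba$ for all $\lambda\in\mathcal L$.*

*Proof.* Put $V_0=1$. Let $V_k$ be the supremum of $|\det(\lambda_j(h_i))_{i,j\le k}|$ over $h_i\in H$ and $\lambda_j\in\mathcal L$.

Suppose $V_{k+1}\le BaV_k$ for some $k<B$, and take the least such $k$. Then $V_k>0$. Choose a $k\times k$ system whose determinant has modulus at least $V_k/2$. If its functionals annihilate $h$, adjoining $h$ and $\lambda$ multiplies the determinant by $\lambda(h)$. This gives (ii).

Otherwise some $B\times B$ matrix $G=(\lambda_j(h_i))$ has $|\det G|>BaV_{B-1}$. By the cofactor formula, all entries of $G^{-1}$ have modulus below $1/(Ba)$. Hence the elements $a\sum_k(G^{-1})_{ik}h_k$ belong to $H$, and they satisfy (i). $\square$

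### 4.2 The rank of an interval

Let $\Omega=[0,1]$. Querying both endpoints takes at most two rounds and detects a boundary minimizer. We may therefore restrict attention to

$$X=\{x_f^*:f\in\mathcal F\}\cap(0,1),$$

and assume that it is nonempty.

As a mixture of two objectives varies, its minimizer ranges exactly over the segment between their minimizers. Thus $X$ is an interval, and for each subinterval $J\subseteq X$ the class $\mathcal F_J=\{f\in\mathcal F:x_f^*\in J\}$ is convex. The set

$$H_J=\{f'-\tilde f':f,\tilde f\in\mathcal F_J\}$$

is symmetric and convex. Its members are bounded by $2\kappa|J|$ on $J$.

Say that $J$ has *rank at least $0$* if $|J|>\delta$. Say that it has *rank at least $k+1$* if there are subintervals $J_1,\dots,J_B\subseteq J$ of rank at least $k$, points $x_i\in J_i$, and $h_i\in H_J$ with

$$h_i(x_j)=\kappa K|J_i|\,\mathbf 1\{i=j\}.\tag{4.1}$$

Intervals of length at most $\delta$ have rank $-1$. Rank is monotone under inclusion. It is finite, since (2.1) and (4.1) imply

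$$|x_i-x_j|\ge K\max\{|J_i|,|J_j|\}\qquad(i\ne j).\tag{4.2}$$

**Lemma 4.2 (Lowering the rank).** *Given an interval $J\subseteq X$ of rank $k\ge0$ containing the minimizer, a deterministic algorithm finds such an interval of smaller rank in*

$$\lceil B/q\rceil+\big\lceil\log(5B\kappa K)/\log(q+1)\big\rceil$$

*gradient rounds.*

*Proof.* Apply Lemma 4.1 to $H_J$ at level $\kappa K$, with the functionals

$$h\mapsto h(x)/|I|,\qquad x\in I\subseteq J,\quad\operatorname{rank}I\ge k.$$

They are uniformly bounded because $|I|>\delta$. Alternative (i) would give $J$ rank at least $k+1$, so (ii) holds. Query the corresponding points. Let $J'$ be the interval of minimizers of those members of $\mathcal F_J$ that match the replies.

Suppose $I\subseteq J'$ has rank at least $k$. Choose $x\in I$ and a matching objective $f_1$ minimized at $x$. Every matching objective $f_2$ satisfies

$$|x-x_{f_2}^*|\le|f_2'(x)|=|f_2'(x)-f_1'(x)|\le2B\kappa K|I|.$$

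Hence $|J'|\le4B\kappa K|I|$. Shrinking $J'$ by the factor $5B\kappa K$, using Proposition 2.5, therefore leaves an interval of rank less than $k$. $\square$

**Lemma 4.3 (Large rank gives a tree).** *If $\operatorname{rank}X\ge T+1$, then $\mathcal F$ contains an independent $(B,T,K)$-tree.*

*Proof.* Take $B\ge4$ subintervals witnessing the rank of $X$. Choose one whose marked point is neither leftmost nor rightmost, and call the pair $(J_\emptyset,x_\emptyset)$. Unfold the definition of rank for $T$ levels below it. This gives nested intervals $J_\sigma$ and points $x_\sigma\in J_\sigma$. Put $r_\sigma=|J_\sigma|>\delta$.

By (4.2), the intervals of two siblings are at distance at least $(K-2)\delta>4\delta$. This proves (T1). At each nonroot node, divide the function in (4.1) by $\kappa$. The result belongs to $H_{J_\emptyset}$ and satisfies (T2). Choose its two witnesses in $\mathcal F_{J_\emptyset}$, so that their derivatives at $x_\emptyset$ have modulus at most $\kappa r_\emptyset$.

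By the choice of $x_\emptyset$ and (4.2), there are minimizers on both sides of it at distance at least $Kr_\emptyset$. So the convex set $\{f'(x_\emptyset):f\in\mathcal F\}$ contains $[-Kr_\emptyset,Kr_\emptyset]$. Choose root witnesses with derivatives $\pm Kr_\emptyset/2$ at $x_\emptyset$. They satisfy (T2), and these derivatives cancel in the average, giving (T3). $\square$

## 5 Information revealed by linear measurements

We prove Proposition 3.6 in any dimension. For a matrix $A$ with $d$ rows, write $s_{\min}(A)=\min_{|u|=1}|A^\top u|$.

### 5.1 A planted Gaussian prior

Let $m\le2dB^T$ be the number of pairs $(\sigma,j)$. Put

$$\Lambda=10\sqrt m,\qquad\eta=\frac1{2m\Lambda},\qquad\varepsilon=\frac{2\kappa}{\eta K}.$$

By (3.2), $\varepsilon\Lambda^2\le4000/C_0$, which we may take as small as needed. For $\xi\in\mathbb R^m$ define

$$f_\xi=f_*+\eta\sum_{\sigma,j}\xi_{\sigma,j}\,(f^+_{\sigma,j}-f^-_{\sigma,j}).$$

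Each witness has weight $1/(2m)$ in $f_*$, so convexity gives

$$|\xi|\le\Lambda\quad\Longrightarrow\quad f_\xi\in\mathcal F.\tag{5.1}$$

Write $\nabla f_\xi(x)=\nabla f_*(x)+A(x)\xi$. The columns of $A(x)$ are $\eta h_{\sigma,j}(x)$, and $\eta\sqrt m\le1$. Therefore

$$\|A(x)-A(x')\|\le\kappa|x-x'|.\tag{5.2}$$

Under $\mathbb P$, let $\xi$ be standard Gaussian and let $\theta$ be an independent uniform leaf. The hard prior is

$$\mathbb Q=\mathbb P\big(\,\cdot\;\big|\;|\nabla f_\xi(x_\theta)|\le\delta\big).$$

It does not depend on the algorithm or its seed.

**Lemma 5.1 (Admissibility).** *The law $\mathbb Q$ is well defined, and the event $\mathcal G=\{|\xi|\le\Lambda\}$ has $\mathbb Q(\mathcal G)\ge0.99$.*

*Proof.* By (T2), $A(x_\emptyset)$ contains the block $\eta Kr_\emptyset I$. Thus (5.2) gives, for each leaf,

$$s_{\min}(A(x_\theta))\ge(\eta K-\kappa)r_\emptyset\ge3\kappa r_\emptyset.$$

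In particular, the conditioning event has positive probability. On that event, (T1) and (T3) give $|A(x_\theta)\xi|\le\delta+2\kappa r_\emptyset\le3\kappa r_\emptyset$. So the component of $\xi$ in the row space of $A(x_\theta)$ has norm at most one. Given $\theta$, the orthogonal component remains standard Gaussian. Hence $\mathbb E_{\mathbb Q}|\xi|^2\le1+m-d\le m$, and Markov's inequality applies. $\square$

### 5.2 Exposed nodes and flat posteriors

Fix the seed. Let $Y_t$ denote the replies from the first $t$ rounds on $f_\xi$. Each reply has the form $L(f_*)+\langle v,\xi\rangle$. Let $U_t$ be the span of the vectors $v$ used in these rounds, and let $P_t$ be the orthogonal projection onto $U_t^\perp$. Then $\dim U_t\le qR$, and $U_{t+1}$ is determined by $Y_t$.

Under $\mathbb P$, the law of $\xi$ given $Y_t$ is Gaussian with mean $\xi_t=(I-P_t)\xi$ and covariance $P_t$. This follows by induction: given the past, each round conditions a Gaussian vector on fixed linear forms. Consequently, given $Y_t$,

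$$\nabla f_\xi(x)\sim N\big(g_t(x),A_t(x)A_t(x)^\top\big),\qquad g_t=\nabla f_{\xi_t},\quad A_t(x)=A(x)P_t.\tag{5.3}$$

Call a node $\sigma$ *exposed at time $t$* if

$$s_{\min}(A_t(x_\sigma))<\eta Kr_\sigma/2.$$

No node is exposed at time zero, and an exposed node stays exposed.

**Lemma 5.2 (Few siblings are exposed).** *At any time $t\le R$, at most $B/3$ children of any node are exposed.*

*Proof.* Let $\Pi$ project $\mathbb R^m$ onto the coordinates belonging to these children. For each exposed child $\tau$, choose a unit vector $u_\tau$ with

$$\operatorname{dist}\big(A(x_\tau)^\top u_\tau,\,U_t\big)<\eta Kr_\tau/2.$$

By (T2), $\Pi A(x_\tau)^\top u_\tau=\eta Kr_\tau w_\tau$, where $w_\tau$ equals $u_\tau$ in block $\tau$ and vanishes elsewhere. The vectors $w_\tau$ are orthonormal, and each is within $1/2$ of $\Pi U_t$. Their projections onto $\Pi U_t$ have squared norms at least $3/4$, with sum at most $\dim\Pi U_t\le qR$. So there are at most $4qR/3=B/3$ of them. $\square$

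For a leaf $\omega$, put $p_t(\omega)=\mathbb P(|\nabla f_\xi(x_\omega)|\le\delta\mid Y_t)$. Bayes' rule shows that $\mathbb Q(\theta=\omega\mid Y_t)$ is proportional to $p_t(\omega)$.

Call $\sigma$ *flat at time $t$* if the values of $p_t$ on the leaves below it are within a factor two of one another. Flatness is determined by $Y_t$. A leaf is always flat.

**Lemma 5.3 (Unexposed ancestors are flat).** *Almost surely under $\mathbb Q$, on $\mathcal G$, every ancestor of $\theta$ that is unexposed at time $t$ is flat at time $t$.*

*Proof.* Let $\sigma$ be such an ancestor and put $Z=(A_t(x_\sigma)A_t(x_\sigma)^\top)^{-1/2}$. Since $\sigma$ is unexposed, $\kappa r_\sigma\|Z\|\le\varepsilon$.

Let $x$ be the point of any leaf below $\sigma$. The matrix $ZA_t(x_\sigma)$ has orthonormal rows. By (5.2), the singular values of $ZA_t(x)$ therefore lie in $[1-\varepsilon,1+\varepsilon]$.

On $\mathcal G$ we have $|\xi_t|\le\Lambda$, so $g_t$ is $\kappa$-Lipschitz by (5.1). Set $z=|Zg_t(x_\sigma)|$. Because $\delta\le r_\sigma$,

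$$\big|\,|Z(y-g_t(x))|-z\,\big|\le2\varepsilon\qquad\text{whenever }|y|\le\delta.\tag{5.4}$$

Apply this with $x=x_\theta$ and $y=\nabla f_\xi(x_\theta)$. Here $y-g_t(x)=A_t(x)\xi$, so

$$z\le(1+\varepsilon)\Lambda+2\varepsilon\le2\Lambda.$$

Now return to an arbitrary leaf point $x$ below $\sigma$ and any $|y|\le\delta$. By (5.3), (5.4), and the singular value bounds, the conditional $\mathbb P$-density of $Z\nabla f_\xi(x)$ at $Zy$ is

$$(2\pi)^{-d/2}\exp\big(-z^2/2+O(\varepsilon d+\varepsilon\Lambda^2)\big),$$

with an absolute implied constant. Since $d\le\Lambda^2$, the error has modulus at most $\frac12\ln2$ when $C_0$ is large. Each $p_t(\omega)$ is the integral of such a density over the same set $\{Zy:|y|\le\delta\}$. This proves flatness. $\square$

### 5.3 Progress along the hidden path

*Proof of Proposition 3.6.* Keep the seed fixed and work under $\mathbb Q$. Let $W_t$ be the first node on the path from the root to $\theta$ that is unexposed at time $t$. If there is none, set $W_t=\theta$. Then $W_0=\emptyset$ and $|W_t|$ is nondecreasing. By Lemma 5.3, on $\mathcal G$ each $W_t$ is flat at time $t$.

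Given $Y_t$, the event $W_t=\sigma$ is either impossible or equivalent to $\theta$ lying below $\sigma$. Condition on $Y_t$ and on $W_t=\sigma$, where $\sigma$ is flat. Each leaf below $\sigma$ then has at most twice its uniform probability. The set of nodes exposed at time $t+1$ is already determined.

For $j\ge1$, an advance of at least $j+1$ levels requires the next $j$ nodes below $\sigma$ on the path to be exposed. By Lemma 5.2, this has conditional probability at most $2\cdot3^{-j}$. The conditional expected advance is thus at most

$$1+\sum_{j\ge1}2\cdot3^{-j}=2.$$

It follows that

$$\mathbb E_{\mathbb Q}\big[|W_R|\mathbf 1_{\mathcal G}\big]\le\sum_{t<R}\mathbb E_{\mathbb Q}\big[(|W_{t+1}|-|W_t|)\,\mathbf 1\{W_t\text{ flat at time }t\}\big]\le2R.$$

Since $T=20R$, the probability that $\mathcal G$ holds and $W_R$ is a leaf is at most $1/10$.

On $\mathcal G$, the minimizer is within $\delta$ of $x_\theta$, by (2.1). A correct output is therefore within $2\delta$ of $x_\theta$. The output is a function of $Y_R$, and by (T1) it is this close to at most one leaf point. Given $Y_R$ and a flat nonleaf $W_R$, that leaf has probability at most $2/B\le1/2$. Hence, for every seed,

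$$\mathbb Q(\mathcal G\text{ and a correct output})\le0.6.$$

On the other hand, on $\mathcal G$ the objective belongs to $\mathcal F$ and its minimizer is within $2r_\emptyset$ of $x_\emptyset$. The assumed guarantee would make the same probability, averaged over seeds, at least $\frac23\cdot0.99=0.66$. This is a contradiction. $\square$

### 5.4 Completion of the simulation theorem

*Proof of Theorem 3.1.* Choose the parameters (3.2) with $d=1$. Proposition 3.6 and Lemma 4.3 show that $\operatorname{rank}X\le T$. After the endpoint queries, at most $T+1$ applications of Lemma 4.2 leave an interval of length at most $\delta$. Output any of its points.

Finally, $T=20R$, $B/q=4R$, and $\log(5B\kappa K)=O(R\log(4qR)+\log\kappa)$. These estimates give (3.1). $\square$

## 6 Sharpness and changes of dimension

### 6.1 Objectives with a convex derivative

Throughout this subsection, $\mathcal F$ and $n$ are as in Theorem 3.2, and $g=f'$.

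**Lemma 6.1.** *For every $q\ge1$, both gradient complexities are $\Omega_\kappa(n/\log(qn))$.*

*Proof.* At least one round is needed, because $\mathcal F$ contains quadratics with distant minimizers. Consider an algorithm with $1\le R\le n$ rounds. Set

$$b=2(qR+1),\qquad\gamma=\frac{\kappa-1}{2(R+1)},\qquad s=\frac{\min\{\gamma,1\}}{16\kappa b},\qquad a_t=\frac{s^t}4.$$

Let $c_0=1/2$ and $c_{t+1}=c_t+j_ta_t/(4\kappa b)$, with independent $j_t$ uniform on $\{0,\dots,b-1\}$. Then $0\le c_k-c_t\le a_t/(2\kappa)$ for $k\ge t$. Define

$$v_t(x)=\max\{(1+t\gamma)(x-c_t),\,(\kappa-t\gamma)(x-c_t)\}-a_t,\qquad g=\max_{0\le t\le R+1}v_t.$$

The function $g$ is convex with slopes in $[1,\kappa]$, so its antiderivative lies in $\mathcal F$. Every $v_t$ is negative at $c_{R+1}$, while $v_{R+1}(c_{R+1}+a_{R+1})\ge0$. The minimizer therefore lies in $[c_{R+1},c_{R+1}+a_{R+1}]$.

For $k>t$,

$$v_k(x)\le v_t(x)-\gamma|x-c_t|+a_t+\kappa|c_k-c_t|.$$

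So outside the window $|x-c_t|<2a_t/\gamma$, the value $g(x)$ depends only on $c_0,\dots,c_t$. Given the earlier centers, the $b$ possible windows at level $t$ are disjoint, by the choice of $s$.

Fix the seed. As long as each round $t$ misses the window at level $t$, the next batch is determined by the centers chosen so far. It hits the next window with probability at most $q/b$. If no hit occurs, the output is determined by $c_0,\dots,c_R$. When $\delta\le a_{R+1}$, it is correct for at most one choice of $c_{R+1}$, since these choices are at least $4a_{R+1}$ apart.

The success probability would then be at most $(qR+1)/b=1/2$. Hence $a_{R+1}<\delta$. Since $1/s=O_\kappa(qn^2)$, the bound follows. $\square$

For the upper bounds, use the grid of mesh $\Delta=2^{-n-3}$. Let $\hat g$ be the piecewise linear interpolant of $g$, and let $w_j\ge0$ be its slope jump at the $j$th interior grid point. Every linear form in the $w_j$ is a linear measurement of $f$.

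After excluding boundary minimizers, maintain a bracket with grid endpoints on which $g$ changes sign. Its *mass* $\mu$ is the sum of the jumps strictly inside it. Initially $\mu\le\kappa$.

**Lemma 6.2.** *If the mass is at most $2^{-k-1}$, where $k\ge1$, then $O(1+n/k)$ gradient queries finish the search.*

*Proof.* On a bracket of length $\ell$, the chord differs from $\hat g$ by at most $\mu\ell$. Their zeros are therefore within $\mu\ell$. Rounding outward gives a sub-bracket of length at most $2^{-k}\ell+2\Delta$, which is valid for $g$ because $g=\hat g$ on the grid. Each step uses two endpoint queries. After $j$ steps the length is at most $2^{-kj}+4\Delta$. $\square$

To reduce the mass, we use the dyadic quantile method from data streams (Cormode and Muthukrishnan, 2005) with a deterministic incoherent sketch (Nelson, Nguyễn, and Woodruff, 2014).

**Lemma 6.3.** *If $q\ge n^8$, two deterministic rounds of linear measurements divide the mass by at least $q^{1/8}$.*

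*Proof.* Set the $w_j$ outside the bracket's interior to zero. Let $z$ list their sums over all dyadic blocks of indices. It has at most $2^{n+4}$ coordinates, and $\|z\|_1=(n+4)\mu$.

Random signs and Hoeffding's inequality give a fixed matrix $\Phi$ with $q-1$ rows and unit columns whose pairwise inner products have modulus at most $\beta=O(\sqrt{n/q})$. In one round, measure $\mu$ and $\Phi z$. We may assume $\mu>0$. We have

$$\|\Phi^\top\Phi z-z\|_\infty\le\beta\|z\|_1.$$

Each prefix of indices is a union of at most $n+4$ dyadic blocks. We can therefore estimate every prefix sum of $w$ within $\beta(n+4)^2\mu$. For large $n$, this is at most $\zeta\mu$, where $\zeta=q^{-1/8}/3$.

Taking running maxima makes the estimates nondecreasing and preserves the error bound. Cut at each index where the estimate reaches a new multiple of $\zeta\mu$. There are $O(1/\zeta)\le q$ cuts, and each resulting piece has interior mass at most $3\zeta\mu$. A second round queries $g$ at the cuts and selects a piece. $\square$

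*Proof of Theorem 3.2.* In part (i), the gradient bounds follow from Proposition 2.5 and Lemma 6.1. Lemmas 6.2 and 6.3 give a deterministic linear algorithm with

$$O_\kappa(1+k/\log q+n/k)$$

rounds. Take $k=\lceil\sqrt{n\log q}\rceil$.

For the matching lower bound, note that $1\le R^{\rm lin}_{\rm rand}\le n\le q$. Theorem 3.1 and Lemma 6.1 then give $n/\log q=O_\kappa\big((R^{\rm lin}_{\rm rand})^2\big)$.

In part (ii), the lower bound is Lemma 6.1, and the upper bound is proved in Appendix A. $\square$

### 6.2 Invariant classes

Let $\mathcal F$ be as in Theorem 3.3, and put $H=\{\nabla f-\nabla\tilde f:f,\tilde f\in\mathcal F\}$. This symmetric convex set contains the constant fields. If $h\in H$ and $\Gamma x=Ox+b$ is an isometry, then $y\mapsto Oh(\Gamma^{-1}y)$ belongs to $H$.

Lemma 4.1 supplies independence in one direction at each point, whereas (T2) requires all $d$ directions. Invariance closes this gap. Put $B'=22d^3B$.

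**Lemma 6.4.** *There is $C_d\ge1$ with the following property. Suppose $a>0$, and points $|x_i|\le\ell$, unit vectors $u_i$, and fields $h_i\in H$ satisfy*

$$\langle u_j,h_i(x_j)\rangle=a\mathbf 1\{i=j\}\qquad(1\le i,j\le B').$$

*Then there are points $y_1,\dots,y_B$ of norm at most $100d^2\ell$ such that, for each $i$, every vector of norm at most $a/(C_dB)$ equals $h(y_i)$ for some $h\in H$ vanishing at the other $y_j$.*

*Proof.* Choose $\gamma=\gamma(d)>0$ such that $d$ independent uniform unit vectors form a matrix with least singular value at least $\gamma$ with probability at least $0.9$. Put $a'=\gamma a/(2\sqrt d\,B')$ and $\rho=100d^2\ell$. Let $D$ be the ball of radius $\rho$ about zero.

For a finite nonempty set $Y$, call $y$ *thin for $Y$* if some unit vector $u(y)$ satisfies

$$|\langle u(y),h(y)\rangle|\le a'\qquad\text{for all }h\in H\text{ vanishing on }Y.$$

This is a closed condition on $(y,u)$, so $u(y)$ can be chosen measurably. If $y$ is not thin, separation shows that the symmetric convex set $\{h(y):h\in H,\ h|_Y=0\}$ contains the ball of radius $a'/2$.

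We claim that if $|Y|\le10dB$, at least a fraction $1/(10d)$ of $D$ is not thin. Suppose otherwise. Draw $\Gamma x=Ox+b$, with $O$ uniform in the orthogonal group and $b$ independently uniform in the ball of radius $\rho+\ell$.

For fixed $|x|\le\ell$, the event $\Gamma x\in D$ has probability $(\rho/(\rho+\ell))^d\ge1-1/(100d)$. Conditional on it, $\Gamma x$ is uniform in $D$ and independent of $O$. Thus $\Gamma x$ is a thin point of $D$ with probability at least $1-1/(5d)$. Conditional on that event, $O^\top u(\Gamma x)$ is uniform on the sphere.

Take $d$ independent copies $\Gamma_k$. With probability at least $0.8\cdot0.9>1/2$, all $\Gamma_kx$ are thin and the vectors $O_k^\top u(\Gamma_kx)$ have least singular value at least $\gamma$. Fix copies for which this holds at half or more of the $x_i$, and call those indices good.

Let $Y^*=\bigcup_k\Gamma_k^{-1}Y$. If $h\in H$ vanishes on $Y^*$, then each field $O_kh\circ\Gamma_k^{-1}$ vanishes on $Y$. At every good index this gives

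$$|h(x_i)|\le\sqrt d\,a'/\gamma=a/(2B').$$

Vanishing on $Y^*$ imposes at most $10d^3B<B'/2$ linear conditions. So some combination $h=\sum c_ih_i$ over the good indices, with $\sum|c_i|=1$, vanishes there. It belongs to $H$, and at an index with $|c_i|\ge1/B'$ it has $|h(x_i)|\ge a/B'$. This contradiction proves the claim.

Finally, draw $10dB$ independent uniform points in $D$. Each is not thin for the set of the others with probability at least $1/(10d)$. Some outcome contains $B$ such points, and they satisfy the conclusion. $\square$

*Proof of Theorem 3.3.* Use the parameters (3.2), and let $H_0=\{h\in H:h(0)=0\}$. Starting from $r_0=1/2$, define radii as follows.

Put $\ell_k=r_k/(200d^2)$. Consider Lemma 4.1 for $H_0$, the integer $B'$, and the functionals $h\mapsto\langle u,h(x)\rangle$ with $|u|=1$ and $|x|\le\ell_k$. Let $a_k$ be the supremum of the levels at which alternative (i) holds, or zero if there are none. Then $a_k\le\kappa\ell_k$. Set

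$$r_{k+1}=\frac{a_k}{2C_dB\kappa K}\le\frac{r_k}2,$$

and stop when a radius is below $\delta$.

Suppose $r_T\ge\delta$. For each $k<T$, apply Lemma 6.4 at level $a_k/2$. It gives $B$ points within $r_k/2$ of zero at which vectors of norm up to $\kappa Kr_{k+1}$ can be prescribed as in (T2). By (2.1), these points are at least $Kr_{k+1}$ apart.

Start from $x_\emptyset=0$ and translate this configuration to every node of depth $k$. With $r_\sigma=r_{|\sigma|}$ and constant fields at the root, we obtain (T1) and (T2). Adding one common linear function to all witnesses gives (T3). Since $2r_0=1$, this contradicts Proposition 3.6. Hence $r_k<\delta$ for some $k\le T$.

It remains to pass algorithmically from radius $r_k$ to radius $r_{k+1}$. Shrink the current ball to radius $\ell_k$, and translate its center to zero. If $a_k>0$, alternative (ii) holds at level $2a_k$. Query the center and the fewer than $B'$ points it supplies.

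Any two matching objectives now have gradients within $4B'a_k$ throughout the ball. Choose a matching objective whose minimizer lies in the ball. By (2.1), that minimizer is within $4B'a_k$ of the true one. Shrinking this radius by the factor $8C_dBB'\kappa K$ reaches $r_{k+1}$. If $a_k=0$, use level $\delta/(2B')$ and finish immediately.

By Proposition 2.5, each stage takes $O_{d,\kappa}(R+R\log R/\log(q+1))$ rounds. The initial reduction to $r_0$ takes $O_{d,\kappa}(1)$ rounds, and there are at most $T=20R$ stages. $\square$

### 6.3 A counterexample in the plane

We use Li's device of nested perturbations with linear plateaus. The second coordinate ensures that a mixture of different hard instances has its minimizer outside the finest scales. We also store information about the instance where coins or linear measurements can read it, in the spirit of the cheat sheets of Aaronson, Ben-David, and Kothari (2016).

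*Proof of Theorem 3.4.* Let $\chi$ be a smooth function equal to one on $|x|\le1/2$ and zero on $|x|\ge1$. Define

$$P[c,r,v](x)=-\langle v,x-c\rangle\,\chi((x-c)/r).$$

Its gradient is $-v$ on $|x-c|\le r/2$, and its Hessian has norm $O(|v|/r)$.

Choose $\beta>0$ sufficiently small in terms of $\kappa$. Put $s=\beta^3$ and $\bar\kappa=(\kappa+1)/2$. In this proof, let $n\ge1$ be the largest integer with $s^n\ge\delta$.

**The nested family.** For words $\sigma$ over $\{-1,1\}$, put $c_\emptyset=0$ and $c_{\sigma i}=c_\sigma+i\beta s^{|\sigma|}e_1$. Let $D_\sigma$ be the closed disk with center $c_\sigma$ and radius $s^{|\sigma|}$. For $|\sigma|=k$, its two child disks are disjoint and lie within $2\beta s^k$ of $c_\sigma$. Define

$$b_{\sigma i}=P[c_\sigma,s^k,i\beta s^ke_1]+P[c_{\sigma(-i)},\beta s^k,\beta^2s^ke_2].$$

This function is supported in $D_\sigma$, is affine on both child disks, and has Hessian $O(\beta)$. For $\theta\in\{-1,1\}^n$, set

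$$f_\theta=\bar\kappa\Big(\tfrac12|x|^2+\sum_{k=1}^nb_{\theta_{1:k}}\Big).$$

Each perturbation is supported where all earlier ones are affine, so their Hessians do not accumulate. Thus $f_\theta\in\mathcal S_\kappa(\mathbb R^2)$. Summing the plateau gradients shows that its minimizer is $c_\theta$.

**Stored information.** Let $\mathcal A$ be a finite grid of mesh at most $\delta/(4\kappa)$ on $[-1,1]\times\{0\}$. Let $\psi$ range over the functions of $\theta$

$$1,\qquad\langle e_1,c_\theta\rangle,\qquad|a-c_\theta|\quad(a\in\mathcal A).$$

Put $N=100n2^n$. Choose disjoint unit disks outside $D_\emptyset$, with centers $z_{i,\psi}$ for $1\le i\le N$. For each set $E$ of $N/100$ erased indices, define

$$f_{\theta,E}=f_\theta+\bar\kappa\sum_{i\notin E}\sum_\psi P[z_{i,\psi},1,\beta\psi(\theta)e_1].$$

These functions still belong to $\mathcal S_\kappa(\mathbb R^2)$ and are minimized at $c_\theta$. Let $\mathcal F$ be their convex hull.

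Write a member as $f=\mathbb Ef_{\theta,E}$, where the expectation is over its mixing weights. A gradient query at $z_{i,\psi}$ reveals $\mathbb E[\mathbf 1\{i\notin E\}\psi(\theta)]$.

**Deterministic gradient queries.** At least one round is needed, since sibling leaf centers are more than $2\delta$ apart. Suppose $q<2^n$, put $j=\lfloor\log q\rfloor+1$, and consider an algorithm with $Rj<n$.

The adversary answers queries in the storage disks as if their indices were erased. It maintains a word $\sigma$. After each batch, it extends $\sigma$ by $j$ symbols so that $D_\sigma$ contains none of the queries, which is possible because $2^j>q$. All $f_\theta$ with $\theta$ extending $\sigma$ agree outside $D_\sigma$, so the replies are well defined.

At the end, two sibling leaves remain. At most $n2^n$ storage indices have been touched, so one set $E$ contains them all. The algorithm fails on one of the two corresponding objectives. This proves the lower bound, and Proposition 2.5 matches it.

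**Where a mixture is minimized.** Fix $f\in\mathcal F$ with minimizer $x^*$, and put $\Psi(a)=\mathbb E|a-c_\theta|$. By (2.1),

$$|x^*-a|\le\kappa\Psi(a).\tag{6.1}$$

In particular, $|x^*|\le2\kappa\beta\le1$. Let $D_\sigma$ be the deepest disk containing $x^*$, and put $k=|\sigma|\le n$.

If $\theta$ separates from $\sigma$ after $j<k$ common symbols, then

$$\partial_2f_\theta(x^*)=\bar\kappa(x^*_2-\beta^2s^j)\le-\tfrac14\beta^2|x^*-c_\theta|.$$

Here we used $|x_2^*|\le s^{j+1}$ and $|x^*-c_\theta|\le2s^j$. If $\theta$ extends $\sigma$, then $|x^*-c_\theta|\le2s^k$ and $|\nabla f_\theta(x^*)|\le2\kappa s^k$. Averaging and using $\partial_2f(x^*)=0$ gives the first inequality in

$$\Psi(x^*)\le(2+8\kappa/\beta^2)s^k,\qquad s^{k+1}\le\max\{2\Psi(x^*),\delta\}.\tag{6.2}$$

The second holds for $k=n$ by the choice of $n$. For $k<n$, the point $x^*$ lies outside every disk of depth $k+1$, so it is at least $s^{k+1}/2$ from every $c_\theta$.

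**Reading the location and scale.** We find $a\in\mathcal A$ and a number $\hat\Psi$ with

$$\Psi(a)\le3\Psi(x^*)+\frac\delta{4\kappa},\qquad\frac{\Psi(a)}2\le\hat\Psi\le\Psi(a).\tag{6.3}$$

A linear measurement can sum a stored quantity over all $i$, which reveals $\mathbb E\psi(\theta)$. Measure $\mathbb Ec_\theta$, round it to $a\in\mathcal A$, and measure $\Psi(a)$. Since $|\mathbb Ec_\theta-x^*|\le\Psi(x^*)$ and $\Psi$ is $1$-Lipschitz, this gives (6.3) deterministically.

A randomized gradient algorithm instead chooses $i$ uniformly. By Markov's inequality, with probability at least $0.98$ the event $i\notin E$ has mixing weight at least $1/2$. Two queries then give $\mathbb E[c_\theta\mid i\notin E]$, which is within $2\Psi(x^*)$ of $x^*$. Round it to $a$. For a fresh uniform $i'$, query

$$\hat\Psi=\mathbb E[\mathbf 1\{i'\notin E\}\,|a-c_\theta|].$$

Another use of Markov's inequality shows that (6.3) holds with probability at least $0.96$.

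**Finishing.** If $\hat\Psi\le\delta/(2\kappa)$, output $a$, which is correct by (6.1). Otherwise (6.1)–(6.3) show that $\Psi(x^*)$ and $s^k$ are both $\Theta_\kappa(\hat\Psi)$, and that $|x^*-a|\le2\kappa\hat\Psi$. Disks of equal depth are disjoint, so there are only $O_\kappa(1)$ candidates for $\sigma$.

For each candidate, consider $D_\sigma$ with its child disks removed. On this set, $\nabla f$ lies in the span of the five fields

$$x,\quad e_1,\quad e_2,\quad\nabla b_{\sigma1},\quad\nabla b_{\sigma(-1)},$$

with the last two omitted at a leaf. At most five suitably chosen gradient queries determine $\nabla f$ on the set. One of these sets contains $x^*$, which is therefore determined exactly after $O_\kappa(1)$ queries. $\square$

## 7 What the theorems explain, and what remains open

On an interval with fixed condition number, any deterministic gradient lower bound for a convex class implies a randomized lower bound for all linear measurements. The loss is at most a square root and a logarithmic factor. No compactly supported perturbations are needed, so analytic and polynomial classes are included.

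**The quadratic loss.** For a particular class, a direct argument can be stronger. On Li's class, Theorem 3.1 yields at best the square root of Li's bound, although against a more powerful oracle. Theorem 3.2 shows that a result for all convex classes must have this loss. For narrow batches, the exact logarithmic factors remain undetermined.

**Dimension.** On an interval, convexity lets a perturbed objective be moved back to an interior hard location. In the planar example, mixing pushes the minimizer away from these locations, and the class contains nothing that pushes it back. Theorem 3.3 excludes this by two invariance assumptions. We do not know whether invariance under linear tilts alone suffices, and we have not optimized the dependence on $d$.

**Computation.** The deterministic algorithms depend on the class and the target accuracy. They use ranks and nearly maximal determinants that may be hard to compute. The theorems bound oracle rounds and give no running-time guarantee.

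## A The sequential algorithm

We prove the upper bound in Theorem 3.2(ii), in the notation of Section 6.1. We use the one-sparse recovery result of Indyk, Price, and Woodruff (2011, Section 3):

> There are an absolute constant $C_1$ and a randomized algorithm making $O(\log\log N)$ adaptive linear measurements of $z\in\mathbb R^N$ with the following property. If $|z_j|\ge C_1(\sum_{i\ne j}z_i^2)^{1/2}$ and $z_j\neq0$, it returns $j$ with probability at least $1/2$.

Suppose the bracket has mass $\mu>0$. As in precision sampling (Andoni, Krauthgamer, and Onak, 2011), rescale its interior jumps at random: put $z_j=w_j/E_j$, where the $E_j$ are independent exponential variables of mean one. Linear measurements of $z$ are linear measurements of $f$.

For $w_j>0$, the variable $X_j=\mu/z_j$ is exponential with rate $w_j/\mu$. Let $J$ attain the minimum, and let $\tau=X_J$. Then $\tau$ is exponential with mean one and independent of $J$, and $\mathbb P(J=j)=w_j/\mu$. So with probability at least $1/2$, the mass strictly on each side of $J$ is at most $3\mu/4$.

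Given $(J,\tau)$, each $X_i-\tau$ with $i\ne J$ is exponential with rate $w_i/\mu$. Therefore

$$\mathbb E\Big[\sum_{i\ne J}z_i^2\,\Big|\,J,\tau\Big]\le\mu^2\sum_i\frac{w_i}\mu\int_\tau^\infty\frac{dx}{x^2}=\tau z_J^2.$$

If $\tau\le1/(2C_1^2)$, the recovery hypothesis thus holds with conditional probability at least $1/2$.

Run the recovery algorithm, using $O(\log n)$ measurements. If it returns an interior grid point, query $g$ there and keep the side containing the minimizer. The bracket always remains valid. With probability bounded below by an absolute constant, its mass falls to at most $3\mu/4$.

By Markov's inequality for the required number of attempts, a fixed budget of $O_\kappa(k)$ attempts reduces the mass to $2^{-k-1}$ with probability at least $2/3$. Lemma 6.2 then finishes the search. The total cost is $O_\kappa(k\log n+n/k)$, and $k=\lceil\sqrt{n/\log n}\rceil$ gives $O_\kappa(\sqrt{n\log n})$. $\square$
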